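# Multiple change-point $U$-statistics with an unbounded number of changes under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngatchou-Wandji, Elharfaoui and Harel (2025) obtained the null limit of a $U$-statistic process with a fixed number $k$ of candidate change-points. We prove that the convergence holds for all $k$ simultaneously, in weighted supremum norms, and we characterize the admissible weights. Polynomial mixing and kernel moments of any order above $4/3$ are allowed. When $k$ grows with the sample size $n$, the Cramér–von Mises statistic of an antisymmetric kernel has an explicit normal limit, in a range of $k$ whose exponent is sharp. The resulting test detects $k$ shifts at the minimax rate $k^{1/4}n^{-1/2}$.

## 1 Introduction

A change-point test decides whether the law of a series stays constant over time. Long records may contain many changes, and their number is seldom known.

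For independent data, tests based on $U$-statistics were studied by Csörgő and Horváth (1988). Csörgő, Szyszkowicz and Wang (2008) obtained weighted versions under weak moment conditions. Lombard (1987) and Orasch (2004) allowed a fixed number of changes.

Under weak dependence, one change is treated by Dehling et al. (2015, 2022, 2026), and a changed segment by Račkauskas and Wendler (2020). Giraudo (2026) gives invariance principles for one-sample $U$-statistics when $\sum d\beta(d)<\infty$. Liu and Liu (2026) apply $U$-statistics to multiple changes through moving windows.

For partial sums, two works let the number of segments be unbounded. Norvaiša and Račkauskas (2019) maximize over all partitions by means of the $p$-variation. Heinrichs and Mies (2026) let the number of fitted segments grow at a speed tied to a Gaussian approximation rate.

The closest work is Ngatchou-Wandji, Elharfaoui and Harel (2025), cited below as NEH. For observations $Y_1,\dots,Y_n$, a kernel $h$ with null mean $\theta$, and $0=t_0<t_1<\dots<t_{k+1}=1$, they consider
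$$
Z_n(t)=n^{-3/2}\sum_{l=1}^k\ \sum_{i=[nt_{l-1}]+1}^{[nt_l]}\ \sum_{j=[nt_l]+1}^{[nt_{l+1}]}\{h(Y_i,Y_j)-\theta\}.
$$
Their Theorem 1 gives the Gaussian limit of $Z_n$ for fixed $k$, under geometric absolute regularity and moments of order $2+\delta$.

We remove the restriction on $k$. Theorem 1 below treats $Z_n$ as one process indexed by all finite partitions, under weaker assumptions and in stronger norms. Theorem 3 gives the new limit that appears when $k\to\infty$. Letting $k$ grow improves the power: the fixed-order tests of NEH can miss $k$ shifts of size $o(kn^{-1/2})$, whereas the new test needs only size $k^{1/4}n^{-1/2}$.

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 discuss their use and their limits. The proofs are in Section 6.

## 2 Definitions and assumptions

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence with marginal law $F$. We observe $Y_i=X_i+\mu_i$, $1\le i\le n$, where the constants $\mu_i$ may depend on $n$. For $k=k_n$, the hypotheses are

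- $\mathcal H_0$: all the $\mu_i$ vanish;
- $\mathcal H_{1,n}$: $\max_i|\mu_i|=O(k^{1/4}n^{-1/2})$.

Put $\Theta_k=\{t:0<t_1<\dots<t_k<1\}$ and $\Theta=\bigcup_{k\ge1}\Theta_k$. For $t\in\Theta$, write
$$\Delta_l=t_l-t_{l-1},\qquad |t|=\max_l\Delta_l,\qquad |t|_n=\min(|t|,1-1/n).$$
The *block* $I_l$ is the set of integers in $(nt_{l-1},nt_l]$, and $n_l=|I_l|$.

Let $\Theta_{k,n}$ consist of the $t\in\Theta_k$ for which all the *cuts* $nt_l$ are integers. The Kolmogorov–Smirnov and Cramér–von Mises statistics are
$$
\mathcal T_{1,n}(k)=\max_{t\in\Theta_{k,n}}|Z_n(t)|,\qquad
\mathcal T_{2,n}(k)=\binom{n-1}{k}^{-1}\sum_{t\in\Theta_{k,n}}Z_n(t)^2 .
$$
NEH normalize the last sum by $n^{-k}$. We take $\theta=\iint h\,dF\,dF$ as known, which it is for antisymmetric kernels.

The Hoeffding decomposition is $h(x,y)=\theta+h_1(x)+h_2(y)+g(x,y)$, where
$$h_1(x)=\int h(x,y)\,dF(y)-\theta,\qquad h_2(y)=\int h(x,y)\,dF(x)-\theta .$$
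Let $W=(W_1,W_2)$ be a centred Brownian motion with covariance matrix $\sigma_{rs}=\sum_{d\in\mathbb Z}\operatorname{Cov}(h_r(X_0),h_s(X_d))$. For bounded $x=(x_1,x_2)$ on $[0,1]$, set
$$
\Lambda x(t)=\sum_{l=1}^k\big\{\Delta_{l+1}[x_1(t_l)-x_1(t_{l-1})]+\Delta_l[x_2(t_{l+1})-x_2(t_l)]\big\},
$$
and let $Z=\Lambda W$. Since $\sum\Delta_l=1$,
$$\sup_\Theta|\Lambda x|\le2(\|x_1\|_\infty+\|x_2\|_\infty).\tag{1}$$

Let $\beta(d)$ be the absolute regularity coefficient between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge d)$. Let $\alpha(d)=2\sup|P(A\cap B)-P(A)P(B)|$ over the same $\sigma$-fields, with $\alpha(0)=1$, and put $\alpha^{-1}(u)=\sum_{d\ge0}1\{u<\alpha(d)\}$. Let $Q$ be the upper quantile function of $|h_1(X_0)|+|h_2(X_0)|$, and
$$M_p(h)=\sup_{i\ne j}E|h(X_i,X_j)|^p+\iint|h|^p\,dF\,dF .$$

We use the following assumptions.

**(A1)** For some $p>4/3$ and $\rho>\max\{\frac p{3p-4},\frac p{2p-2}\}$, we have $M_p(h)<\infty$ and $\beta(d)=O(d^{-\rho})$.

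**(A2)** $\int_0^1\alpha^{-1}(u)Q(u)^2\,du<\infty$.

**(A3)** The $\beta(d)$ decay geometrically, $M_p(h)<\infty$ for some $p>2$, $h_2=-h_1$, and $\sigma^2:=\sigma_{11}>0$.

**(A4)** For $u,v$ near $0$, the kernels $h^{u,v}(x,y)=h(x+u,y+v)$ have bounded $M_p$, with $p$ as in (A3). For some $\tau\ne0$, their Hoeffding components satisfy
$$\theta^{u,v}=\theta+\tau(u-v)+O(u^2+v^2),\qquad \|h_r^{u,v}-h_r\|_{L^p(F)}=O(|u|+|v|),\quad r=1,2.$$

**Remark 1.** The hypotheses of Theorem 1 of NEH imply (A1) and (A2). For bounded kernels, $\rho>1/2$ and $\sum\alpha(d)<\infty$ suffice.

The order $4/3$ cannot be lowered. Take $h(x,y)=xy$ and independent symmetric stable variables of index $a\in(1,4/3)$. Then $Z_n(1/2)$ is of order $n^{2/a-3/2}\to\infty$.

The identity $h_2=-h_1$ and (A4) hold for $h(x,y)=x-y$ when $X_0\in L^p$. They hold for $h(x,y)=1\{x<y\}$ when $F$ has a Lipschitz density.

## 3 Asymptotics

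### 3.1 Results for general kernels

The symbol $\Rightarrow$ denotes weak convergence to a tight limit, as in van der Vaart and Wellner (1996). Put
$$\omega(u)=\Big\{u(1-u)\log\log\frac{e^e}{1-u}\Big\}^{1/2}.$$

**Theorem 1.** *Assume (A1), (A2) and $\mathcal H_0$. Let $q:(0,1)\to(0,\infty)$ be continuous.*

*(i) $Z_n\Rightarrow Z$ in $\ell^\infty(\Theta)$.*

*(ii) $\sup_{t\in\Theta}|Z_n(t)|/\omega(|t|_n)=O_P(1)$.*

*(iii) $Z_n(t)/q(|t|_n)\Rightarrow Z(t)/q(|t|)$ in $\ell^\infty(\Theta)$ provided that, as $u\downarrow0$,*
$$\frac{q(u)}{\sqrt u}\to\infty\qquad\text{and}\qquad\frac{q(1-u)}{\sqrt{u\log\log(1/u)}}\to\infty .\tag{2}$$

*(iv) Suppose that $\sigma_{11}+\sigma_{22}>0$ and that $q(1-u)/\sqrt u$ is nonincreasing near $0$. Then (2) is also necessary for the convergence in (iii).*

**Proof.** See Section 6.3.

**Remark 2.** Restricting (i) to one $\Theta_k$ gives Theorem 1 of NEH. Their convention $[nt_0]=1$ changes $Z_n$ by at most $n^{-3/2}\sum_{j>1}|h(X_1,X_j)-\theta|=o_P(1)$.

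The second condition in (2) is of the Chibisov–O'Reilly type known for $k=1$. The first concerns fine partitions and involves no logarithm. In particular, $q(u)=\{u(1-u)\}^a$ is admissible for every $a<1/2$.

**Corollary 2.** *Under the assumptions of Theorem 1, let $k_n\to\infty$ and $k_n=o(n)$. Then $\mathcal T_{1,n}(k_n)$ and $\max_{k<n}\mathcal T_{1,n}(k)$ both converge in law to $\sup_\Theta|Z|$.*

**Proof.** See Section 6.3.

### 3.2 Results for some particular kernels

Now let $h_2=-h_1$. Define $\gamma_p=\min(2/3,\,2-4/p)$ and
$$
\widetilde{\mathcal T}_n=\sqrt k\,\Big(\frac{k^2\,\mathcal T_{2,n}(k)}{\sigma^2}-2\Big),\qquad
\kappa(x)=e^{-|x|}\Big(2-\frac{x^2}2-\frac{x^4}{24}\Big).
$$
With $\ell_n=[\log^2n]$, estimate $\sigma^2$ by
$$
\hat\sigma^2=\frac1n\sum_{|a-b|\le\ell_n}\hat\xi_a\hat\xi_b,\qquad \hat\xi_a=\frac1{n-1}\sum_{j\ne a}h(Y_a,Y_j)-\theta .
$$

**Theorem 3.** *Assume (A3). Let $k\to\infty$ with $k=O(n^\gamma)$ for some $\gamma<\gamma_p$.*

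*(i) Under $\mathcal H_0$, $\widetilde{\mathcal T}_n\Rightarrow\mathcal N(0,495/64)$.*

*(ii) Under $\mathcal H_{1,n}$ and (A4), $\widetilde{\mathcal T}_n-\lambda_n\Rightarrow\mathcal N(0,495/64)$, where*
$$\lambda_n=\frac{\tau^2\sqrt k}{\sigma^2n}\sum_{a,b=1}^n\kappa\Big(\frac{k(a-b)}n\Big)\mu_a\mu_b=O(1).$$

*(iii) Both statements remain true with $\hat\sigma^2$ in place of $\sigma^2$ in $\widetilde{\mathcal T}_n$.*

**Proof.** See Section 6.4.

The exponent $\gamma_p$ is sharp.

**Proposition 4.** *Let $p>2$, $\gamma_p<\gamma<1$, $k=[n^\gamma]$ and $h(x,y)=x-y$. There is an i.i.d. sequence satisfying (A3) for which $\widetilde{\mathcal T}_n$ is not tight under $\mathcal H_0$.*

**Proof.** See Section 6.5.

Fix $c\in(0,1/4]$ and put $\varepsilon=Ak^{1/4}n^{-1/2}$. Let $\mathcal M_n(A)$ be the set of vectors $\mu$ such that $\max|\mu_i|\le\varepsilon$, all maximal constant runs have length at least $cn/k$, and at least $ck$ jumps have size at least $c\varepsilon$. Let $\Phi$ be the standard normal distribution function, and let $\Phi(z)=1-\alpha_0$.

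**Corollary 5.** *Assume (A3) and (A4), with $k$ as in Theorem 3.*

*(i) The test that rejects when $\widetilde{\mathcal T}_n$, computed with $\hat\sigma^2$, exceeds $z\sqrt{495}/8$ has asymptotic level $\alpha_0$. Its minimal power over $\mathcal M_n(A)$ is at least $\Phi(c'\tau^2A^2/\sigma^2-z)-o(1)$, where $c'>0$ depends only on $c$.*

*(ii) For i.i.d. standard normal $X_i$, every test of level $\alpha_0$ has minimal power over $\mathcal M_n(A)$ at most $\alpha_0+\frac12(e^{A^4}-1)^{1/2}$.*

**Proof.** See Section 6.5.

## 4 Practical considerations

Each summand of $Z_n(t)$ involves three consecutive cuts. A recursion on the last two cuts therefore computes $\max_k\mathcal T_{1,n}(k)$ in $O(n^3)$ operations. Carrying the count, sum and sum of squares of the partial totals gives $\mathcal T_{2,n}(k)$ in $O(kn^3)$ operations.

To see the gain from a growing $k$, take $h(x,y)=x-y$ and let $\mu_i$ alternate between $\varepsilon$ and $-\varepsilon$ on runs of length $[n/k]$. By (1), these shifts move $Z_n$ by at most $4\varepsilon\sqrt n/k$. Unweighted tests with a fixed number of cuts thus have trivial asymptotic power when $\varepsilon=o(kn^{-1/2})$. Corollary 5 lowers the required size to $k^{1/4}n^{-1/2}$.

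## 5 Concluding remarks

The null theory of $Z_n$ needs no bound on the number of cuts. The optimality in Corollary 5 does require $k$ to have the order of the true number of changes. We have not studied a data-driven choice of $k$, the endpoint $\gamma=\gamma_p$, or finite-sample accuracy.

## 6 Appendix: Proofs of the results

The constant $C$ may change from line to line. It never depends on $n$, $k$ or $t$.

### 6.1 Some useful results

**Lemma 6** (Doukhan, Massart and Rio 1994; Rio 2017, Theorem 6.2). *Assume (A2). Let $S_j=\sum_{i=1}^j\varphi(X_i)$, with $\varphi$ centred and $|\varphi|\le|h_1|+|h_2|$. The autocovariances of $\varphi(X_i)$ are absolutely summable, and $n^{-1/2}S_{[n\cdot]}$ converges weakly to a possibly degenerate Brownian motion. For $r\ge1$ and $y>0$,*
$$
P\Big(\max_{j\le N}|S_j|\ge4y\Big)\le4\Big(1+\frac{y^2}{CrN}\Big)^{-r/2}+\frac{4N}y\int_0^1Q\,1\{\alpha^{-1}Q\ge y/r\}\,du.\tag{3}
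$$

The time-reversed sequence has the same mixing coefficients, so it also satisfies (3).

**Lemma 7** (Berbee 1979; Davydov 1968). *Let $U$ and $V$ be finite vectors of the $X_i$, the indices of $V$ exceeding those of $U$ by at least $d$. On an enlarged space there is a copy $V'$ of $V$, independent of $U$, with $P(V\ne V')\le\beta(d)$. Moreover, for $2<p\le\infty$,*
$$|\operatorname{Cov}(\varphi(U),\psi(V))|\le C\beta(d)^{1-2/p}\|\varphi(U)\|_p\|\psi(V)\|_p .$$

**Lemma 8** (Sudakov; see Ledoux and Talagrand 1991, Corollary 3.19, and van der Vaart and Wellner 1996, Example 1.5.10). *Let a centred Gaussian process have a tight version in $\ell^\infty$. If, for each $j$, it contains $D_j$ variables at mutual $L^2$ distances at least $\epsilon_j$, and $D_j\to\infty$, then $\epsilon_j^2\log D_j\to0$.*

### 6.2 Preliminaries

For integer intervals $I,J$, let $G(I\times J)=\sum_{I\times J}g(X_i,X_j)$. Let $G^*(I\times J)$ be the maximum of $|G|$ over all subrectangles. Under $\mathcal H_0$ we have $n^{3/2}Z_n=L+R$, with
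$$
L(t)=\sum_{l=1}^k\Big\{n_{l+1}\sum_{I_l}h_1(X_i)+n_l\sum_{I_{l+1}}h_2(X_i)\Big\},\qquad R(t)=\sum_{l=1}^kG(I_l\times I_{l+1}).
$$

**Lemma 9.** *Under (A1) there is $\eta\in(0,1/4)$ such that, whenever $|I|,|J|\le\min J-\max I$,*
$$EG^*(I\times J)\le C(|I||J|)^{3/4-\eta}.$$

**Proof.** Decreasing $\rho$ within the range of (A1), we may assume that $\sum d^{\rho-1}\beta(d)<\infty$, and that $\rho<1$ if $p>2$. If $p\le2$, then $\rho>1$. Put
$$s=\max(\rho,1),\qquad r=\frac{p(s+1)}{p+s}.$$
Then $1<r<\min(p,2)$ and $(r-1)p/(p-r)=s$.

We start from a variance bound of Viennet (1997). Let $4\psi_d$ be the sum of the $F$-densities of the two marginals of $|\mathcal L(X_0,X_d)-F\otimes F|$. Then $0\le\psi_d\le1$, $\int\psi_d\,dF\le\beta(d)$, and $|\operatorname{Cov}(\varphi(X_0),\varphi(X_d))|\le2\int\psi_d\varphi^2dF$. Hence
$$\operatorname{Var}\sum_{i=1}^N\varphi(X_i)\le N\int B_N\varphi^2dF,\qquad B_N=1+4\sum_{1\le d<N}\psi_d .\tag{4}$$
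Telescoping gives $(\sum_{d<N}\psi_d)^s\le s\sum_{d<N}d^{s-1}\psi_d$, so $\int B_N^s\,dF\le CN^{s-\rho}$.

Let $(X_j')$ be an independent copy of the sequence. For a kernel $\varphi$, let $\mathcal G\varphi$ be the sum over $I\times J$ of its degenerate part evaluated at $(X_i,X_j')$. Put $w(x,y)=B_{|I|}(x)B_{|J|}(y)$. The triangle inequality, and (4) applied in each variable in turn, give
$$E|\mathcal G\varphi|\le4|I||J|\iint|\varphi|\,dF\,dF,\qquad E(\mathcal G\varphi)^2\le|I||J|\iint w\varphi^2\,dF\,dF .$$
Apply the Riesz–Thorin theorem to the map $w\varphi\mapsto\mathcal G\varphi$, with the measure $w^{-1}dF\,dF$. Together with Hölder's inequality, this yields
$$E|\mathcal Gh|^r\le C|I||J|\iint w^{r-1}|h|^r\,dF\,dF\le C(|I||J|)^{r\vartheta},$$
where $\vartheta=1/r+(s-\rho)(1/r-1/p)$. For $p\le2$, $\vartheta=(p+\rho)/(p\rho+p)$. For $p>2$, $\vartheta=1-\rho(p-1)/(2p)$. In both cases $\vartheta<3/4$ by (A1).

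The same bound holds for every subrectangle. As $r\vartheta\ge1$, the maximum over the dyadic subrectangles of one shape has $L^r$ norm at most $C(|I||J|)^\vartheta$. Every subrectangle is a disjoint union of at most four dyadic rectangles of each shape. The decoupled version of $G^*$ therefore has mean at most $C(|I||J|)^\vartheta\log^2(2|I||J|)$.

By Lemma 7 and Hölder's inequality, decoupling changes this mean by at most $C|I||J|\beta(d)^{1-1/p}$, where $d=\min J-\max I\ge(|I||J|)^{1/2}$. Since $\rho(1-1/p)>1/2$, the lemma follows. $\square$

If $|t|\le1/(2n)$, no two consecutive blocks are both nonempty, so $L(t)=R(t)=0$. We sort the other partitions into two families of classes, indexed by powers of two $N$.

- $\mathcal A_N$ is defined by $N/2<3n|t|\le N$. Here $N<6n$, and all blocks have size at most $N$.
- $\mathcal B_N$ is defined by $N/2<2n(1-|t|_n)\le N$. Here $N<4n$, and all blocks but one lie among the first $N$ or the last $N$ indices.

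For the weighted bounds we use $\mathcal A_N$ when $|t|\le1/2$, and $\mathcal B_N$ otherwise. In either case $n\sqrt N\le Cn^{3/2}\omega(|t|_n)$.

**Proposition 10.** *Under (A1), $\sup_\Theta|R|=o_P(n^{3/2})$ and $\sup_\Theta|R(t)|/\omega(|t|_n)=O_P(n^{3/2})$.*

**Proof.** The pairs $(i,i+1)$ contribute at most $\sum_i|g(X_i,X_{i+1})|$, whose mean is $O(n)$.

For the other pairs we use a Whitney decomposition. For dyadic $\ell$, number the cells $((a-1)\ell,a\ell]$ by $a$. Given $j\ge i+2$, take the largest $\ell$ for which the cell numbers of $i$ and $j$ differ by at least 2. They then differ by 2 or 3. This partitions $\{j\ge i+2\}$ into squares, and Lemma 9 applies to all their subrectangles. At most $2n/\ell$ squares of side $\ell$ meet $[1,n]^2$.

For any $t$, a square $I\times J$ meets at most two of the rectangles $I_l\times I_{l+1}$. Indeed, suppose it meets those numbered $l<l'$. Then $I_{l+1}$ meets $J$ and $I_{l'}$ meets $I$, which forces $l'\le l+1$. Each square thus contributes at most $2G^*(I\times J)$, whatever the number of cuts.

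On $\mathcal A_N$ only sides $\ell<2N$ occur, so
$$E\sup_{\mathcal A_N}|R|\le Cn+C\sum_{\ell<2N}\frac n\ell\,\ell^{3/2-2\eta}\le CnN^{1/2-2\eta}.$$
Summing over $N$ gives $E\sup_\Theta|R|\le Cn^{3/2-2\eta}$.

On $\mathcal B_N$ each rectangle lies in one of the strips $\{i\le N\}$ and $\{n-N<j\le n\}$. A strip meets at most $C(1+N/\ell)$ squares of side $\ell$, each in area at most $\ell\min(\ell,N)$. Hence
$$E\sup_{\mathcal B_N}|R|\le Cn+C(Nn)^{3/4-\eta}.$$

After division by $n\sqrt N$, both bounds have bounded sums over dyadic $N<6n$. $\square$

**Proposition 11.** *Under (A1) and (A2), $\sup_\Theta|L(t)|/\omega(|t|_n)=O_P(n^{3/2})$.*

**Proof.** Let $t\in\mathcal A_N$. Put $H=\lceil n/N\rceil$ and
$$O_j=N^{-1/2}\sum_{r=1}^2\max_{I\subset(jN,(j+2)N]}\Big|\sum_Ih_r(X_i)\Big|,\qquad\bar O_N=\frac1H\sum_{j=0}^{H-1}O_j,$$
where $I$ ranges over intervals. The blocks with $[nt_{l-1}]\in[jN,(j+1)N)$ lie in $(jN,(j+2)N]$. Their successors have total size at most $3N$, and so do their predecessors. Thus $|L(t)|\le Cn\sqrt N\,\bar O_N$.

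By (3) with $r=2$, $P(O_j>x)\le Cx^{-2}$. So $EO_j\le C$ and $E(O_j-x)_+\le C/x$. Since $\rho>1/2$, Lemma 7 bounds the variance of the average of the $\min(O_j,x)$ by $Cx^2H^{-1/2}$. Taking $x=H^{1/8}$ gives
$$E|\bar O_N-E\bar O_N|\le CH^{-1/8}.$$
These bounds have a bounded sum over dyadic $N<6n$. Hence $E\max_N\bar O_N\le C$.

Now let $t\in\mathcal B_N$ with $|t|>1/2$. Let $U_N$ be the largest absolute sum of $h_1(X_i)$ or $h_2(X_i)$ over an initial or final interval of $[1,n]$ of size at most $N$. Then $|L(t)|\le CnU_N+CNU_n$, and $U_n=O_P(\sqrt n)$.

Put $r_N=\log\log(4e^en/N)$ and $y_N=(N/r_N)^{1/2}$. By (3),
$$P(U_N\ge4x\sqrt{Nr_N})\le C(1+x^2/C)^{-r_N/2}+\frac Cx\int_0^1Q\,y_N1\{xy_N\le\alpha^{-1}Q\}\,du .$$
Sum over dyadic $N<4n$. The sum of the first terms tends to $0$ as $x\to\infty$, uniformly in $n$. Since $y_{2N}\ge\sqrt2\,y_N$, the second terms sum to at most $Cx^{-2}\int\alpha^{-1}Q^2du$. Therefore $\max_NU_N/\sqrt{Nr_N}=O_P(1)$. As $\sqrt{Nr_N/n}\le C\omega(|t|_n)$, the proof is complete. $\square$

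For Theorem 3 we regard $t$ as uniformly distributed on $\Theta_{k,n}$. Write $\mathbf E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*$ for the associated mean, inner product and norm.

Let $e_{ab}$ be the indicator that exactly one cut separates $a$ and $b$. Put
$$f_a=\sum_b\operatorname{sign}(b-a)e_{ab},\qquad K_{ab}=\langle f_a,f_b\rangle .$$
Then $\sum_af_a=0$, and $f_a=n_{l+1}-n_{l-1}$ on $I_l$, with $n_0=n_{k+2}=0$. Finally, set
$$m=n/k,\qquad\phi(d)=e^{-|d|/(16m)},\qquad\chi_a=\phi(a)+\phi(n-a).$$

**Lemma 12.** *Let $k\to\infty$ and $m\to\infty$.*

*(a) $\mathbf Ee_{ab}\le C(d/m)e^{-d/(2m)}$, where $d=|a-b|$.*

*(b) $|\langle f_a,e_{ij}\rangle|\le Cm\,\phi(i-j)\{\phi(a-i)+\chi_a\}$.*

*(c) $K_{ab}/m^2-\kappa((a-b)/m)\to0$ whenever $a-b=O(m)$ and $\min(a,n-a)/m\to\infty$.*

*(d) $|K_{ab}|\le Cm^2$, $\ \sum_b|K_{ab}|\le Cm^3$, and $\sum_{a,b}|K_{ab}-m^2\kappa((a-b)/m)|=o(nm^3)$.*

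*(e) $\mathbf En_l^4\le Cm^4$ and $\mathbf E\sum_af_a^2=2km^3-2km^2+O(m^3)$.*

**Proof.** (a) We have
$$\mathbf Ee_{ab}=d\binom{n-1-d}{k-1}\Big/\binom{n-1}k\le\frac{dk}{n-1}\Big(1-\frac{d-1}{n-2}\Big)^{k-1}.$$

(b) Let $d_0$ be the smallest of $a-1$, $n-a$ and the distance from $a$ to the segment joining $i$ and $j$. For $d\le d_0$, exchangeability of the cut indicators gives $\langle e_{a,a+d},e_{ij}\rangle=\langle e_{a,a-d},e_{ij}\rangle$, so these terms cancel. By (a) and Cauchy–Schwarz, the others total at most $Cm\,e^{-(d_0+|i-j|)/(8m)}$. When $d_0$ is the distance to the segment, $d_0+|i-j|\ge(|a-i|+|i-j|)/2$. This proves (b).

(c) The cuts, centred at $a$ and divided by $m$, converge to a unit Poisson process. By (a) and Minkowski's inequality, $f_a/m$ has bounded moments of every order. So if $(b-a)/m\to x\ge0$,
$$K_{ab}/m^2\to E(A_0-B_0)(A_x-B_x),$$
where $A_y$ and $B_y$ are the lengths of the Poisson intervals following and preceding the one that contains $y$.

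Independence gives $EB_0A_x=1$. Distinguishing whether $(0,x)$ contains a point gives $EA_0A_x=EB_0B_x=1+e^{-x}$. Distinguishing $0$, $1$, $2$ or $j\ge3$ points gives
$$
EA_0B_x=e^{-x}\Big\{1+\Big(x+x^2+\frac{x^3}6\Big)+\frac{x^4}{12}+\sum_{j\ge3}\frac{x^{j+2}}{(j+2)!}\Big\}=1+e^{-x}\Big(\frac{x^2}2+\frac{x^4}{24}\Big).
$$
The limit is thus $\kappa(x)$.

(d) Sum (b) over $j$ and use the symmetry of $K$. This gives $|K_{ab}|\le Cm^2\{\phi(a-b)+\sqrt{\chi_a\chi_b}\}$, and hence the first two bounds. The boundary term sums to $O(m^4)=o(nm^3)$. The last claim then follows from (c) by dominated convergence.

(e) Let $x^{(r)}$ denote the rising factorial and put $P_r=n^{(r)}/(k+1)^{(r)}=m^r(1+O(1/k))$. The vector $(n_l)$ is a uniform composition of $n$. The identity $\sum_{j\ge1}j^{(r)}x^j=r!\,x(1-x)^{-r-1}$ gives
$$\mathbf E\prod_ln_l^{(r_l)}=P_{\sum r_l}\prod_lr_l!\,.$$
This bounds $\mathbf En_l^4$. It also gives
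$$\mathbf E\sum_ln_l(n_{l+1}-n_{l-1})^2=2k(2P_3-P_2)-2(k-1)P_3,$$
which is the second claim. $\square$

### 6.3 Proofs of Theorem 1 and Corollary 2

(i) Let $W_n(u)=n^{-1/2}\sum_{1\le i\le nu}(h_1(X_i),h_2(X_i))$. Lemma 6 gives tightness and, through linear combinations, the normal limit of each increment. Mixing makes disjoint increments asymptotically independent. Thus $W_n\Rightarrow W$ in the uniform norm.

Since $|n_l/n-\Delta_l|\le1/n$,
$$\sup_\Theta|n^{-3/2}L-\Lambda W_n|\le n^{-3/2}\sum_{i=1}^n(|h_1|+|h_2|)(X_i)=o_P(1).$$
With Proposition 10, this gives
$$\sup_\Theta|Z_n-\Lambda W_n|=o_P(1).\tag{5}$$
The map $\Lambda$ is continuous by (1), and (i) follows.

(ii) This is the combination of Propositions 10 and 11.

(iii) On $\{\epsilon\le|t|\le1-\epsilon\}$, part (i) gives convergence with any positive continuous weight. Using the weight $\omega$ and part (ii), and letting $\epsilon\downarrow0$, we get $\sup_\Theta|Z(t)|/\omega(|t|)<\infty$ almost surely.

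Outside that set, for $n>1/\epsilon$, both processes in (iii) are bounded by $O_P(1)\sup_{u\notin[\epsilon,1-\epsilon]}\omega(u)/q(u)$. The $O_P(1)$ factor does not depend on $\epsilon$, and by (2) the supremum tends to $0$ with $\epsilon$. This proves the convergence and the tightness of the limit.

(iv) Divide $[0,1]$ into intervals of length $u$, the last possibly shorter. Group the first $3H$ into triples, where $H=[1/(3u)]$. In each triple, either halve the middle interval or leave it. All these partitions have $|t|=u$.

Halving in triple $j$ adds to $Z$ a centred Gaussian variable $V_j$, which depends only on the increments of $W$ in that triple. It contains $-u/2$ times the increment of $W_1$ over the first interval, and $-u/2$ times that of $W_2$ over the third. Its other terms involve only the middle interval. So the $V_j$ are independent, with variances at least $u^3(\sigma_{11}+\sigma_{22})/4$.

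By the Varshamov–Gilbert bound, at least $2^{H/8}$ of these partitions differ pairwise in at least $H/8$ triples. The corresponding values of $Z/q$ are at mutual $L^2$ distances at least $u/(Cq(u))$. Lemma 8 gives $u/q(u)^2\to0$.

For the second condition, suppose that $\sigma_{11}>0$. Otherwise reverse time. For one cut at $u$, $\|Z(u)-W_1(u)\|_2=O(u)$. With $u_j=4^{-j}$, the variables $Z(u_j)$, $j\ge j_0$, therefore have pairwise correlations at most $3/4$ in absolute value.

Put $\psi(u)=q(1-u)/\sqrt u$. By monotonicity, the variables $Z(u_j)/q(1-u_j)$, $j_0\le j\le H$, are at mutual distances at least $1/(C\psi(u_H))$. Lemma 8 gives $\psi(u_H)^2/\log H\to\infty$. Monotonicity then yields the second condition in (2). $\square$

*Proof of Corollary 2.* Let $x$ be continuous and $t\in\Theta_j$. Round $t$ to the grid and add the points $1/n,\dots,(k_n-j)/n$. For large $n$ this gives $t^n\in\Theta_{k_n,n}$, and $\Lambda x(t^n)\to\Lambda x(t)$ because $k_n/n\to0$. Hence $\max_{\Theta_{k_n,n}}|\Lambda x|\to\sup_\Theta|\Lambda x|$. The same holds for the maximum over $\bigcup_k\Theta_{k,n}$. These functionals are uniformly Lipschitz by (1), so (5) and the extended continuous mapping theorem apply. $\square$

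### 6.4 Proof of Theorem 3

We may assume $p\le3$. Put $\nu=m^3\sqrt k$, $T=n^{1/p}$ and $\varepsilon=\max|\mu_i|$. Write $A\lesssim B$ for $A\le C(\log n)^CB$. Since $\gamma<\gamma_p$,
$$k/m^2,\quad kT^4/n^2,\quad T/m\qquad\text{are all }O(n^{-\delta})\text{ for some }\delta>0.\tag{6}$$

With $S=n^{3/2}Z_n$, we have
$$\widetilde{\mathcal T}_n=\frac{\|S\|_*^2-2\sigma^2km^3}{\sigma^2\nu}.$$
Let $\theta^{ij},h_1^{ij},h_2^{ij},g^{ij}$ be the Hoeffding components of $h^{\mu_i,\mu_j}$. Put $\xi_a=h_1(X_a)$ and $g_{ij}=g^{ij}(X_i,X_j)$. Then $S=L+R+D+L'$, where
$$L=\sum_af_a\xi_a,\qquad R=\sum_{i<j}e_{ij}g_{ij},\qquad D=\sum_{i<j}e_{ij}(\theta^{ij}-\theta),$$
$$L'=\sum_{i<j}e_{ij}\{(h_1^{ij}-h_1)(X_i)+(h_2^{ij}-h_2)(X_j)\}.$$
Under $\mathcal H_0$, $D=L'=0$ and (A4) is not needed.

Let $\zeta_a$ be $\xi_a1\{|\xi_a|\le T\}$ minus its mean, and put $\bar L=\sum f_a\zeta_a$. Since $nP(|\xi_0|>T)\to0$ and $\sum f_a=0$, we have $L\equiv\bar L$ with probability tending to one.

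By Lemma 12(d), the Gram matrix $K$ has operator norm at most $Cm^3$. So Lemma 7 gives, for any nonrandom function $\Psi$ of $t$,
$$E\langle\bar L,\Psi\rangle^2\le C\sum_a\langle f_a,\Psi\rangle^2\le Cm^3\|\Psi\|_*^2 .\tag{7}$$

We also use a decoupling argument that goes back to Yoshihara (1976). Order a list of indices of bounded length, with repetitions, and split it at each gap larger than $\ell_n$. Call the pieces *clusters*. By Lemma 7, the clusters can be made independent outside an event of probability $O(\beta(\ell_n))$.

The products below have at most two factors $g_{ij}$, and their other factors are bounded by $2T$. By Hölder's inequality, decoupling changes their means by less than any power of $1/n$, and we omit these errors. After decoupling, a product has mean zero if some cluster has a single member. A joint cumulant vanishes if there is more than one cluster.

**Step 1: the mean of $\|\bar L\|_*^2$.** Let $v_d=E\zeta_0\zeta_d$ and $\bar\sigma^2=\sum_{d\in\mathbb Z}v_d$. The $v_d$ decay geometrically, uniformly in $n$. Also $\|\xi_0-\zeta_0\|_{p/(p-1)}\le CT^{2-p}$. Hölder's inequality for $|d|\le\ell_n$ therefore gives
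$$|\bar\sigma^2-\sigma^2|\lesssim T^{2-p}=T^2/n.\tag{8}$$

Extend $f_a$ by zero to $\mathbb Z$. For each $t$,
$$E\bar L(t)^2=\bar\sigma^2\sum_af_a^2-\frac12\sum_dv_d\sum_a(f_{a+d}-f_a)^2 .$$
The last inner sum is at most $d^2\sum_a(f_{a+1}-f_a)^2\le Cd^2\sum_ln_l^2$. Lemma 12(e), (6) and (8) now yield
$$E\|\bar L\|_*^2=2\sigma^2km^3+o(\nu).$$

**Step 2: the higher cumulants.** Put
$$\Gamma_r=\max_{a_1}\sum_{a_2,\dots,a_r}|\operatorname{cum}(\zeta_{a_1},\dots,\zeta_{a_r})|,$$
with indices in $[1,n]$. Then $\Gamma_2\le C$. For $r\ge3$ only single clusters count, so $\Gamma_r\lesssim E|\zeta_0|^r\le CT^r/n$.

We expand the $s$-th cumulant of $\nu^{-1}\|\bar L\|_*^2=\nu^{-1}\sum K_{ab}\zeta_a\zeta_b$ by the formula of Leonov and Shiryaev (1959). It is a sum over the partitions of the $2s$ indices whose classes form a connected graph, the $s$ factors $K$ being the edges. Each class contributes its joint cumulant.

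Consider a partition with $w$ classes, of sizes $r_1,\dots,r_w\ge2$, and choose a spanning tree. Bound the factors $K$ outside the tree by $Cm^2$. Then sum from the leaves to the root, using Lemma 12(d). The contribution is at most
$$C\nu^{-s}n\,m^{2s+w-1}\prod_i\Gamma_{r_i}=Ck\prod_{i=1}^w\big\{m(m^2k)^{-r_i/4}\Gamma_{r_i}\big\}.$$
A factor with $r_i=2$ is $O(k^{-1/2})$. A factor with $r_i\ge3$ is $\lesssim k^{-1}(kT^4/n^2)^{r_i/4}$, and hence $o(1/k)$ by (6).

So all cumulants of order $s\ge3$ tend to zero. For $s=2$ only the two connected pairings survive. By Lemma 12(d) and dominated convergence, they give
$$\frac2{\nu^2}\sum_{d,d'}v_dv_{d'}\sum_{a,b}K_{ab}K_{a+d,b+d'}\to2\sigma^4\int_{\mathbb R}\kappa^2 .$$
Expanding the square,
$$\int_0^\infty\kappa^2=2-\frac12+\frac1{16}+\frac{15}{64}+\frac{35}{256}=\frac{495}{256}.$$
The method of moments gives
$$\frac{\|\bar L\|_*^2-2\sigma^2km^3}{\sigma^2\nu}\Rightarrow\mathcal N(0,495/64).\tag{9}$$

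**Step 3: the degenerate part.** Fix $t$. A term $g_{ij}g_{i'j'}$ of $R(t)^2$ survives decoupling in only two cases. Either both pairs have length at most $3\ell_n$, or the clusters match $i,j$ with $i',j'$. The number of short pairs with $e_{ij}=1$ is $\lesssim k$. Hence $ER(t)^2\lesssim k^2+\sum_ln_ln_{l+1}$. Averaging over $t$ gives $E\|R\|_*^2\lesssim k^2+km^2$, so by (6)
$$\|R\|_*^2=o_P(\nu).\tag{10}$$

Next consider $\langle\bar L,R\rangle=\sum_{i<j}g_{ij}\langle\bar L,e_{ij}\rangle$. By (7) and Lemma 12(a), each term with $j-i\le5\ell_n$ has $L^1$ norm $\lesssim m$. These terms total $\lesssim km^2$ in $L^1$, which is negligible compared with $\nu$.

The second moment of the remaining sum is
$$\sum\langle f_a,e_{ij}\rangle\langle f_{a'},e_{i'j'}\rangle\,E\,\zeta_a\zeta_{a'}g_{ij}g_{i'j'}.$$
Here $i$ and $j$ lie in different clusters, and so do $i'$ and $j'$. A surviving term has $w=2$ or $3$ clusters, so the two pairs share a cluster. The clusters containing $i,j,i',j'$ are thus linked by the factors $\phi(i-j)\phi(i'-j')$ of Lemma 12(b). Any further cluster is $\{a,a'\}$, and $\sum_a\{\phi(a-i)+\chi_a\}\le Cm$. The absolute coefficients therefore have sum $\lesssim nm^{w+1}$.

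For $w=2$, the expectation is at most $CT^2$ in absolute value.

For $w=3$ it is $O(1)$. This is immediate if $\{a,a'\}$ is a cluster. Otherwise one $\zeta$ is independent of $g_{ij}$ and the other is independent of $g_{i'j'}$. We group the four factors accordingly and apply Cauchy–Schwarz.

The second moment is thus $\lesssim nm^3T^2+nm^4$. Since $\nu^2=nm^5$, (6) gives
$$\langle\bar L,R\rangle=o_P(\nu).\tag{11}$$
Relations (9)–(11) prove (i).

**Step 4: the alternative.** Collect the terms of $L'$ that depend on $X_a$, for $a\in I_l$. By (A4), their sum is centred, with $L^p$ norm at most $C\varepsilon(n_{l-1}+n_{l+1})$. Lemma 7 gives $E\|L'\|_*^2\le C\varepsilon^2km^3=o(m^3)$. Since $\|\bar L\|_*^2=O_P(km^3)$, it follows that $\langle\bar L,L'\rangle=o_P(\nu)$.

Also by (A4),
$$D=\tau\sum_af_a\mu_a+O\Big(\varepsilon^2\sum_ln_ln_{l+1}\Big).$$
The squared norm of the remainder is $O(\varepsilon^4k^2m^4)=O(km^2)=o(\nu)$. Since $\varepsilon^2nm^3=O(\nu)$, Lemma 12(d) gives $\|D\|_*^2=\sigma^2\nu\lambda_n+o(\nu)$, with $\lambda_n=O(1)$.

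By (7), $E\langle\bar L,D\rangle^2\le Cm^3\nu=o(\nu^2)$. The cross terms among $R$, $D$ and $L'$ are $o_P(\nu)$ by Cauchy–Schwarz. Together with (9)–(11), this proves (ii).

**Step 5: the variance estimator.** Insert the Hoeffding decompositions in $\hat\xi_a$. Lemma 7 bounds the $L^2$ norm of the average of the $h_2^{aj}(X_j)$ by $Cn^{-1/2}$. Only $\lesssim n$ of the products $g_{aj}g_{aj'}$ survive decoupling. With (A4), this gives $\|\hat\xi_a-\xi_a\|_2\lesssim\varepsilon+n^{-1/2}$.

With probability tending to one, every $\xi_a-\zeta_a$ equals the same constant, which is $O(T/n)$. By Cauchy–Schwarz and (6),
$$\hat\sigma^2=\frac1n\sum_{|a-b|\le\ell_n}\zeta_a\zeta_b+o_P(k^{-1/2}).$$
The first term has mean $\bar\sigma^2+O(1/n)$ and variance $\lesssim E\zeta_0^4/n\le CT^4/n^2$. By (6) and (8), $\hat\sigma^2-\sigma^2=o_P(k^{-1/2})$, which proves (iii). $\square$

### 6.5 Proofs of Proposition 4 and Corollary 5

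*Proof of Proposition 4.* For centred i.i.d. data, $\|S\|_*^2=\sum K_{ab}X_aX_b$. Lemma 12(d) gives $\sum K_{ab}^2=O(\nu^2)$.

If $\gamma>2/3$, take standard normal variables. Then $\widetilde{\mathcal T}_n$ has bounded variance. By Lemma 12(e), its mean is $-2\sqrt k/m+o(1)\to-\infty$.

Otherwise choose $p'>p$ with $2-4/p'<\gamma$. Take symmetric variables with $P(|X_0|>x)=x^{-p'}$ for $x\ge1$. The off-diagonal sum is $O_P(\nu)$. If $\widetilde{\mathcal T}_n$ were tight, symmetrization and Lévy's inequality would give
$$\max_aK_{aa}|X_a^2-X_a'^2|=O_P(\nu),$$
where $(X_a')$ is an independent copy. But Lemma 12(c) gives $K_{aa}\ge m^2$ for $n/4\le a\le3n/4$ and large $n$. The maximum is therefore of order $m^2n^{2/p'}$, and $m^2n^{2/p'}/\nu\to\infty$. This is a contradiction. $\square$

*Proof of Corollary 5.* (i) Theorem 3 applies along any sequence of elements of $\mathcal M_n(A)$, so it suffices to bound $\lambda_n$ from below. Let $\varphi(x)=\mu_{\lceil mx\rceil}/\varepsilon$ on $(0,k]$, and $\varphi=0$ elsewhere. Since $|\kappa'(x)|\le Ce^{-|x|/2}$ for $x\ne0$,
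$$\lambda_n=\frac{\tau^2A^2}{\sigma^2k}\,\mathcal Q+o(1),\qquad\mathcal Q=\iint\kappa(x-y)\varphi(x)\varphi(y)\,dx\,dy .$$
With $y=(1+s^2)^{-1}$, the Fourier transform of $\kappa$ is
$$\hat\kappa(s)=2y(1-y)(2+5y-4y^2+16y^3)\ge\frac{4s^2}{(1+s^2)^2}.$$

Place a fixed smooth bump of height 1 and radius $c/2$ at each interior jump of $\varphi$ of size at least $c$, with the sign of that jump. These bumps have disjoint interiors. Their sum $\psi$ satisfies $|\int\varphi\psi'|\ge c^2k$ and $\|\psi-\psi''\|_2^2\le Ck$. Plancherel's identity and Cauchy–Schwarz give
$$c^4k^2\le\Big|\int\varphi\psi'\Big|^2\le\frac14\,\mathcal Q\,\|\psi-\psi''\|_2^2\le Ck\mathcal Q .$$
Hence $\mathcal Q/k$ is bounded below by a positive constant depending only on $c$.

(ii) We use the mixture method of Ingster (1993). Split $[1,n]$ into $k$ segments with sizes $n_l\in[m/2,2m]$. Put $\mu=0$ on the odd segments. On the even ones put $\mu=\pm\varepsilon$, with independent fair signs. All these vectors belong to $\mathcal M_n(A)$.

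Under $\mathcal H_0$, the likelihood ratio of the mixture has second moment
$$\prod_{l\text{ even}}\cosh(n_l\varepsilon^2)\le e^{km^2\varepsilon^4}=e^{A^4}.$$
The total variation distance between the mixture and the null law is thus at most $\frac12(e^{A^4}-1)^{1/2}$. $\square$
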